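# How Much Can a Loss Prior Help Self-paced Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-paced learning (SPL) descends a latent objective, the average of a non-convex increasing function of the sample losses. Prior knowledge about which samples have small loss is expected to steer it away from bad local minima, but the extent of this benefit has not been known. We determine it exactly for worst-case convex losses and a prior that assigns the samples independently to groups. We give a formula for the best value of the latent objective that can be guaranteed. For bounded losses, a polynomial-time algorithm reaches this value to any fixed accuracy, while improving on it requires exponentially many oracle calls. The formula shows that without a prior nothing improves on ordinary convex training, and that for fixed groups one weight per group is optimal. It also shows that an arbitrarily faint copy of a prior is worth as much as the prior itself. For the hard regularizer and monotone two-group priors we obtain a dichotomy. Either the problem has a fully polynomial approximation scheme, even for unbounded losses and any fraction of gross outliers, or it has exponential oracle complexity. The first case occurs exactly when the prior favors inliers, however slightly, and treats all outliers alike.

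## 1 Introduction

Curriculum learning [1] and self-paced learning (SPL) [2] train on easy samples before hard ones. In SPL the model decides what is easy, through weights that decrease with the current loss. Meng, Zhao and Jiang [3] showed that this procedure is a majorization minimization algorithm for the latent objective

$$
J(w)=\frac1n\sum_{i=1}^n F(\ell_i(w)), \tag{1}
$$

where $\ell_i$ is the loss of sample $i$ and $F$ is concave and nondecreasing. The concavity of $F$ explains why SPL is robust. It also makes $J$ non-convex when the losses are convex.

The remedy proposed in [3] is a *loss prior*: side information, such as a ranking of groups by reliability, about the losses that a good model would have. That proposal is supported by intuition and experiment. The questions behind it have remained open. Can an imperfect prior make (1) tractable? How accurate must it be? Is constraining the weights the best way to use it?

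This study answers these questions for convex losses, with no distributional assumption on the data. There are three main results.

First, we find the exact computational value of a loss prior. Let $T$ be the loss of a random sample under a reference model, such as a global minimizer of $J$, and let $z$ be the group of that sample. The best value of $J$ that can be guaranteed in polynomial time is

$$
\sup\Big\{\mathbb E\,F\big(\mathbb E[H\mid S]\big)\ :\ 0\le H\le T,\ \ z\text{ is independent of }H\text{ given }S\Big\}.
$$

Theorem 1 makes this precise, with an algorithm for bounded losses and an unconditional exponential oracle lower bound. It holds for every nondecreasing Lipschitz $F$, concave or not.

Second, we read off what existing SPL regimes can and cannot achieve. Group-wise weighting is optimal for fixed groups. For randomly assigned groups much more is possible, because the value above is unchanged by any invertible noise on the group labels. For example, observing the reference losses through Gaussian noise of any fixed variance is enough to match the reference model.

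Third, we classify the monotone two-group priors for the original hard regularizer (Theorems 2 and 3). In the tractable case, the algorithm is fully polynomial and allows unbounded losses. It covers capped least squares and the capped hinge loss. Without a prior, the latter is NP-hard even to approximate [9].

Section 2 reviews earlier work. Section 3 gives the model, the main theorem, the algorithm and their consequences. Section 4 treats gross outliers, and Section 5 concludes. The two longer proofs are in the appendices.

## 2 Related Work

**Self-paced Learning (SPL).** SPL alternately minimizes $\sum_i\big(v_i\ell_i(w)+f(v_i,\lambda)\big)$ over the model $w$ and the weights $v\in[0,1]^n$, where $\lambda$ is the age parameter. If $v^*(t)$ is the optimal weight at loss $t$, the latent loss is $F(t)=\int_0^t v^*(s)\,ds$ [3]. The hard regularizer gives $F(t)=\min(t,\lambda)$. Convergence to critical points is studied in [5]. Recovery guarantees for loss trimming [7, 8] make assumptions on the design and the corruption level. Exact methods for arbitrary data use branch and bound [10].

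**Loss Priors.** Self-paced curriculum learning [4] encodes a prior as a constraint on $v$, and [3] introduces the group-partial-order prior. Liu et al. [6] compute the latent objectives produced by order and group constraints. These works describe how a prior changes the objective. We keep (1) fixed and ask how well any algorithm can minimize it.

**Optimization with Noisy Advice.** Weak predictions of an optimal assignment help with Max-Cut and other constraint problems [11, 12]. Our advice concerns the losses of a solution instead of its coordinates. Cancelling independent noise with signed weights is classical [13, 14, 15], and we use this idea in Section 4. One special case of that section's problem is known. For a linear classifier, uniformly noisy flags of its mistakes reduce to random classification noise, which is handled in [16]. Feldman, Guzmán and Vempala [17] give cutting-plane methods that use only estimated averages, for losses of bounded range. We follow them in measuring gradients in the norm of the current ellipsoid, and add cuts that remove the bound on the range.

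**Calibration and Oracle Complexity.** Our main algorithm uses the multicalibration update of [18], whose role in loss minimization was developed in [19]. There the output is a predictor. Here the predictor only groups the samples, and the output is a model $w$. Testing polynomials in place of Lipschitz functions of linear forms is familiar from [20]. Lemma 1 is a finite form of a duality known from information design [21]. Hiding one long direction of a convex body from an oracle is a standard device [22, 23].

## 3 SPL with Loss Priors Revisited

### 3.1 Definition of a Loss Prior

Throughout, $F:[0,\infty)\to\mathbb R$ is nondecreasing and 1-Lipschitz. We call it an *SPL loss* if it is also concave, and then $v^*$ is its right derivative. We write $\operatorname{avg}_i$ for the average over samples, $|\cdot|$ for the Euclidean norm and $\Delta_m$ for the probability simplex in $\mathbb R^m$. The dimension is $d\ge2$.

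**Definition 3.1 (Loss prior).** An *instance* consists of nonnegative convex losses $\ell_1,\dots,\ell_n$ on a convex set $W\subseteq\mathbb R^d$, a reference model $w^*\in W$, and vectors $q_1,\dots,q_n\in\Delta_m$. The learner receives:

1. independent group labels $z_i\sim q_i$, which we identify with basis vectors of $\mathbb R^m$;
2. a deterministic oracle for the value and a subgradient of each $\ell_i$.

It is not given $w^*$, the $q_i$ or the reference losses $T_i=\ell_i(w^*)$. The *profile* of the instance is the empirical law of the pairs $(T_i,q_i)$.

Only the labels are random. The case $m=1$ means that there is no prior. If each $q_i$ is a vertex of $\Delta_m$, the prior is an arbitrary fixed grouping, like the topic clusters in [3]. If $q_i$ is a function of $T_i$, the prior is a noisy outlier flag or difficulty grade. A label can also count the wins of a sample in noisy loss comparisons with independently drawn partners.

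**Definition 3.2 (Value of a profile).** Let $\mu$ be a compactly supported law on $[0,\infty)\times\Delta_m$. A *disguise* of $\mu$ is a random vector $(T,q,S,H)$, with $S$ in any Euclidean space, such that

$$
(T,q)\sim\mu,\qquad 0\le H\le T,\qquad \mathbb E[q\mid S,H]=\mathbb E[q\mid S]. \tag{2}
$$

The *value* of $\mu$ is

$$
V_F(\mu)=\sup_{\text{disguises}}\ \mathbb E\,F\big(\mathbb E[H\mid S]\big). \tag{3}
$$

The last condition in (2) says that a label drawn from $q$ is independent of $H$ given $S$. The choice $S=H=T$ shows that $V_F(\mu)\ge\mathbb E F(T)$, which is the objective value of the reference model.

### 3.2 The Attainable Objective

Let $\mathcal I(\mu,\delta,B)$ be the class of instances with the following properties.

- The set $W$ is compact, symmetric about $0$, contains the unit ball and lies in the ball of a known radius $R$.
- The losses take values in $[0,B]$ on $W$.
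- The profile is within Wasserstein-1 distance $\delta$ of $\mu$, for the $\ell_1$ metric on pairs $(T,q)$.

An *operation* is a real arithmetic operation, an oracle call, a projection onto $W$, or an evaluation of a given scalar function such as $F$.

**Theorem 1.** *Fix $F$, $\mu$ and $\varepsilon>0$.*

*(i) Let $B\ge1$ be such that $T\le B$ under $\mu$. There are $\delta,C>0$ and an algorithm with the following property. On every instance in $\mathcal I(\mu,\delta,B)$ with $n\ge(dR)^C$, it uses at most $n(dR)^C$ operations and, with probability at least $0.99$, returns $\hat w\in W$ with*

$$J(\hat w)\le V_F(\mu)+\varepsilon .$$

*(ii) There are $B,c>0$ such that the following holds for every $\delta>0$, all large even $d$ and every positive multiple $n$ of $d/2$. For each randomized algorithm making at most $e^{cd}$ oracle calls, there is an instance in $\mathcal I(\mu,\delta,B)$ with $W=[-1,1]^d$ on which, with probability at least $0.99$,*

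$$J(\hat w)\ge V_F(\mu)-\varepsilon .$$

*In (ii), each $(T_i,q_i)$ lies in the support of $\mu$. The losses are convex and Lipschitz on all of $\mathbb R^d$, and the queries and the output may lie anywhere in $\mathbb R^d$. If $F$ is an SPL loss, the instance also satisfies $J(w^*)\le\inf J+\varepsilon$.*

The proof is in Appendix A. The last sentence shows that the lower bound persists when the prior describes a nearly optimal model.

The theorem can be understood through tangent planes. The learner sees tangent planes of each loss. Let $H$ be the value they predict at $w^*$, so that $H\le T$ by convexity. If the labels depend on $H$, this can be detected, because $H$ is built from known affine functions. The samples can then be grouped more finely. Refinement stops when the labels are independent of $H$ within each class $S$. At that point convex optimization secures the mean of $H$ in each class, and the lower bound shows that everything else can be hidden.

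### 3.3 The Solving Algorithm Revisited

Like ordinary SPL, the algorithm alternates between fitting models and reassessing samples. Its parameters are integers $K\ge2$ and $k$, and a tolerance $\tau$. Put $\kappa=1/K$ and $\Gamma=BK$.

Partition $[0,1]^m$ into $K^m$ cubes of side $\kappa$, called *cells*. Call a function on $[0,B]$ a *surrogate* if it is convex, nondecreasing and 1-Lipschitz. Fix a finite set $\Phi$ of piecewise linear surrogates such that every surrogate is uniformly within $\kappa B$ of a member of $\Phi$ plus a constant. A *curriculum* is a map $\pi$ from cells to $\Phi$. The number of curricula does not depend on $n$, $d$ or $R$.

The algorithm keeps a prediction $P_i\in[0,1]^m$ of each label, starting from $P_i=0$.

*Minimization step.* For each curriculum $\pi$, let $\varphi_i$ be the surrogate it assigns to the cell of $P_i$. Run projected subgradient descent on $\operatorname{avg}_i\varphi_i(\ell_i(w))$ over $(1-\kappa)W$. Start at $w_1=0$ and take $N=\lceil R^2K^4\rceil$ steps of size $R/(\Gamma\sqrt N)$. At step $s$, sample $i$ has a weight $v_{is}\in[0,1]$, which is a subgradient of $\varphi_i$ at $\ell_i(w_s)$, and a tangent plane

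$$h_{is}(w)=\ell_i(w_s)+g_{is}\cdot(w-w_s),\qquad g_{is}\in\partial\ell_i(w_s).$$

Record

$$w_\pi=\frac1N\sum_s w_s,\qquad h_{\pi,i}=\frac{\sum_s v_{is}h_{is}}{\sum_s v_{is}},$$

with $h_{\pi,i}=h_{i1}$ if the denominator is zero.

*Calibration step.* Let $x_i$ list the coefficients of all the affine functions $h_{\pi,i}$, divided by $\Gamma$. Search for a cell $Q$, a monomial $\chi$ of degree at most $k$ and a coordinate $a\le m$ such that

$$
\big|\operatorname{avg}_i\, e_i\,(z_{ia}-P_{ia})\big|>\tau,\qquad e_i=\mathbf 1[P_i\in Q]\,\chi(x_i). \tag{4}
$$

If one is found, add $\pm\tau e_i$ to each $P_{ia}$, using the sign of the average in (4). Clip the result to $[0,1]$ and return to the minimization step. Otherwise, output the $w_\pi$ with the smallest value of $J$.

### 3.4 Relationship with Existing SPL Regimes

**Corollary 1.**

*(a) Suppose the groups are fixed, so that $q=z$ is a vertex of $\Delta_m$. Then*

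$$V_F(\mu)=\sum_{a=1}^m\Pr(z=a)\ \inf_{\varphi}\ \mathbb E[\varphi(T)\mid z=a],$$

*where $\varphi$ ranges over the convex nondecreasing majorants of $F$. For an SPL loss,*

$$V_F(\mu)=\sum_{a=1}^m\Pr(z=a)\,F\big(\mathbb E[T\mid z=a]\big). \tag{5}$$

*(b) For any $\mu$, passing the labels through a noise channel with an injective transition matrix leaves the value unchanged.*

*Proof.* (a) Choose a majorant $\varphi_a$ for each group. In any disguise $\mathbb E[H\mid S]=\mathbb E[H\mid S,z]$. Jensen's inequality and $H\le T$ then give $F(\mathbb E[H\mid S])\le\mathbb E[\varphi_z(T)\mid S,z]$, which proves the upper bound.

For the lower bound, let $T\le B$ and round $T$ down to a multiple $H$ of $\kappa B$. Apply Lemma 1 of Appendix A within each group to obtain $L$ and $\varphi_a$, and take $S=(z,L)$. Then

$$V_F(\mu)\ge\mathbb EF(L)\ge\mathbb E\varphi_z(T)-\kappa B.$$

Each $\varphi_a+\kappa B$, continued beyond $B$ with slope 1, is a majorant of $F$. Let $\kappa\to0$. For concave $F$, the best majorant is a tangent line at the mean, which gives (5).

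(b) The channel replaces $q$ by $\Psi q$ for an injective matrix $\Psi$. The last condition in (2) holds for $\Psi q$ if and only if it holds for $q$. ∎

Without a prior, (5) equals $F(\mathbb ET)$. Minimizing the ordinary average loss already guarantees this value, by Jensen's inequality. So no pace schedule improves the worst-case guarantee.

With fixed groups, (5) is the value at $w^*$ of the latent objective with weights tied within groups. That objective is an upper bound on $J$, so its global minimizer attains the optimal guarantee. Its optimal weights are ordered oppositely to the mean group losses. This justifies the group-partial-order prior of [3] when the groups are correctly ranked.

Part (b) goes beyond reweighting. It applies when each label is kept with any probability $\gamma>0$ and is otherwise redrawn uniformly. The strength $\gamma$ affects the sample size and the running time, but not the attainable objective.

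### 3.5 Priors That Give Global Optimality

The prior allows the learner to match the reference model exactly when $V_F(\mu)=\mathbb EF(T)$. For two groups, say that a profile or instance *follows* a function $\rho$ if a sample with reference loss $t$ is put in group 1 with probability $\rho(t)$.

**Corollary 2.**

*(a) If an affine function $\alpha$ satisfies $|\alpha(q)-F(T)|\le\eta$ almost surely, then $V_F(\mu)\le\mathbb EF(T)+2\eta$.*

*(b) Let $F$ be an SPL loss, and let $\rho$ be continuous and strictly decreasing. Then $V_F(\mu)=\mathbb EF(T)$ for all $\mu$ following $\rho$ if and only if, for all $0\le a<s<b$,*

$$
\theta F(a)+(1-\theta)F(b)\ \ge\ F(s)-F'_-(s)(s-a),\qquad \theta=\frac{\rho(s)-\rho(b)}{\rho(a)-\rho(b)}. \tag{6}
$$

*Proof.* (a) In any disguise,

$$F(H)\le\mathbb E[F(T)\mid S,H]\le\alpha(\mathbb E[q\mid S])+\eta.$$

The right side depends only on $S$, and the sublevel sets of $F$ are intervals. So the same bound holds for $F(\mathbb E[H\mid S])$. Take expectations.

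(b) For necessity, take $S$ constant. With probability $1-\eta$ let $T=H=s$. Otherwise let $H=a$, and let $T$ be $a$ or $b$ with probabilities $\theta$ and $1-\theta$. This is a disguise, so

$$F(s-\eta(s-a))\le(1-\eta)F(s)+\eta\big(\theta F(a)+(1-\theta)F(b)\big).$$

Subtracting $F(s)$, dividing by $\eta$ and letting $\eta\to0$ gives (6).

For sufficiency, take any disguise and define $s=s(S)$ by $\rho(s)=\mathbb E[\rho(T)\mid S]$. If $s=0$ then $T=H=0$, so assume $s>0$. Given $(S,H)$, the variable $\rho(T)$ has mean $\rho(s)$, and hence $s\ge H$. A bounded real variable is a mixture of variables that have the same mean and take at most two values. So the conditional law of $T$ is a mixture of the point mass at $s$ and two-point laws as in (6), with $a\ge H$. Therefore

$$\mathbb E[F(T)\mid S,H]\ge F(s)-F'_-(s)(s-H).$$

Given $S$, the mean of the right side is at least $F(\mathbb E[H\mid S])$, by concavity. ∎

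As an example of (a), suppose that the learner observes $T_i+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussians and $\sigma$ is any known constant. Every polynomial in $t$ has an unbiased estimator that is a polynomial in $t+\sigma\xi$. Approximating $F$ by a polynomial and clipping its estimator gives a bounded statistic whose mean is within $\eta$ of $F(t)$ on $[0,B]$. Toss a coin whose bias is a nonconstant affine function of this statistic.

The resulting profiles satisfy (a) and lie in a compact set of such profiles. Finitely many of the neighborhoods in Theorem 1(i), taken with $\delta\le\varepsilon$, cover this set. Run the corresponding algorithms and keep the best output. For every $F$ and every fixed $\sigma$, this matches $J(w^*)$ to any fixed accuracy in polynomial time, on all sufficiently large instances with bounded losses.

## 4 Gross Outliers and the Hard Regularizer

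The exponent in Theorem 1 depends on the loss range $B$, which is huge when there are gross outliers. For an important class of priors this dependence can be removed.

Let $F$ be an SPL loss with $v^*=0$ on $[\lambda,\infty)$. The hard, linear and mixture regularizers of [3] all have such a cutoff. Let $\rho:[0,\infty)\to[0,1]$ be nonincreasing, put $u=\rho-\rho(\lambda)$, and consider the condition

$$
u>0\ \text{ on }[0,\lambda),\qquad u=0\ \text{ on }[\lambda,\infty). \tag{7}
$$

It says that the prior favors every inlier and makes no distinction among outliers.

**Theorem 2.** *Assume (7), and assume that $v^*/u$ is nondecreasing on $[0,\lambda)$. Let $0<\varepsilon<1$ and $\gamma=u((1-\varepsilon)\lambda)$. Consider an instance on $W=\mathbb R^d$ that follows $\rho$. Suppose that $|w^*|\le R$ and that the losses are $\lambda G$-Lipschitz on the unit ball around $w^*$, where $\rho$ and $R,G\ge1$ are known. Put $\Lambda=\log\frac{dRG}{\gamma\varepsilon}$. There are an absolute constant $C$ and an algorithm using $n\,d^{O(1)}\Lambda$ operations such that, if*

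$$n\ge C\,d^8(\gamma\varepsilon)^{-4}\Lambda^2,$$

*its output satisfies $J(\hat w)\le J(w^*)+4\varepsilon\lambda$ with probability at least $0.99$.*

The proof is in Appendix B. The condition on $v^*/u$ holds whenever $u$ is a multiple of $v^*$, and it is automatic for the hard regularizer. Nothing is assumed about the fraction of outliers or the size of their losses.

A prior is essential here. Guruswami and Raghavendra [9] proved that, for labeled points of the hypercube and any constant $\varepsilon>0$, it is NP-hard to distinguish the case where some halfspace has error at most $\varepsilon$ from the case where all have error at least $1/2-\varepsilon$. The hinge loss capped at $\lambda=1$ dominates the classification error. It also attains the error of any halfspace on the hypercube with weights of polynomial bit length. So the same gap is NP-hard for $J$, and duplicating samples preserves this for any polynomial $n$.

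Ordinary reweighting does not achieve Theorem 2. On the real line, give 90% of the samples the loss $|1-w|$ and the rest the loss $1+20|w|$. Use the hard regularizer with $\lambda=2$, and take $w^*=1$ and $\rho(t)=0.5+0.1\cdot\mathbf 1[t<2]$. At $w=0$ all losses are equal. For large $n$, with high probability each group has fewer than 20 inliers per outlier. Thus $w=0$ minimizes the weighted loss for all nonnegative weights determined by the label and the current loss. Yet $J(0)=1$ and $J(1)=0.2$.

For the hard regularizer, condition (7) is also necessary.

**Theorem 3.** *Let $F(t)=\min(t,\lambda)$, and let $\rho$ be nonincreasing and right-continuous. If (7) holds, Theorem 2 applies. If (7) fails, there is $\varepsilon>0$ such that finding $\hat w$ with $J(\hat w)\le J(w^*)+\varepsilon$, with probability above $0.01$, on all instances following $\rho$ requires $e^{\Omega(d)}$ oracle calls. This holds for arbitrarily large $n$, with $R=\sqrt d$ and $G=O(1)$.*

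*Proof.* Suppose that (7) fails. By Theorem 1(ii), it is enough to find a finitely supported $\mu$ following $\rho$ with $V_F(\mu)>\mathbb EF(T)$. We give disguises with $S$ constant, $\mathbb EH=\lambda$ and $\Pr(T<\lambda)>0$. For these, $V_F(\mu)\ge\lambda>\mathbb EF(T)$.

Suppose first that $\rho$ is constant on $[\lambda,\infty)$. Then $\rho(a)=\rho(\lambda)$ for some $a<\lambda$. Take $H=T$ uniform on $\{a,2\lambda-a\}$.

Otherwise, right-continuity gives $\lambda<s<b$ with $\rho(s)>\rho(b)$. Choose $\theta\in(0,1]$ with $\theta\rho(0)+(1-\theta)\rho(b)=\rho(s)$. With probability $\lambda/s$ let $T=H=s$. Otherwise let $H=0$, and let $T$ be $0$ or $b$ with probabilities $\theta$ and $1-\theta$. Group 1 has probability $\rho(s)$ under either value of $H$, so (2) holds. ∎

Thus an outlier flag that is independently correct with probability $0.51$ suffices. No logistic function of the loss suffices, however steep, although the remaining gap $\varepsilon$ depends on the function.

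## 5 Conclusion

For black-box convex losses, the computational value of a loss prior is given by (3). This confirms the expectation of [3] that priors can overcome the local minima of SPL, and it identifies the priors that do so. The deciding feature is how the label distribution varies with the loss, since invertible noise does not change the value.

The results require independent labels and a polynomially large sample. The exponent in Theorem 1(i) depends on the accuracy, the loss range and the profile, and we have not tried to make it small. The lower bounds concern oracle access, so explicitly given losses of a special form may allow better guarantees.

## Appendix A: Proof of Theorem 1

### A.1 Two lemmas

**Lemma 1.** *Let $H$ take values in the grid $\{0,\kappa B,\dots,B\}$. There are a surrogate $\varphi\ge F-\kappa B$ on $[0,B]$ and a grid-valued variable $L$, jointly distributed with $H$, such that $\mathbb E[H\mid L]\ge L$ and $\mathbb E\varphi(H)\le\mathbb EF(L)$.*

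*Proof.* Maximize $\sum_{l,h}p(l,h)F(l)$ over $p\ge0$ on pairs of grid points, subject to

$$\sum_l p(l,h)=\Pr(H=h)\ \text{ for each }h,\qquad \sum_h p(l,h)(h-l)\ge0\ \text{ for each }l.$$

This linear program is bounded, and $L=H$ is feasible. Let $(L,H)$ have an optimal law. Strong duality gives multipliers $a_l\ge0$ with $\mathbb EF(L)=\mathbb E\psi(H)$, where

$$\psi(t)=\max_l\,[F(l)+a_l(t-l)].$$

Define $\varphi$ in the same way with $\min(a_l,1)$ in place of $a_l$. Then $\varphi$ is a surrogate, and both $\varphi$ and $\psi$ are at least $F$ on the grid. A line whose slope was reduced to 1 is lowered for $t\ge l$. For $t<l$ it lies below $F$, because $F$ is 1-Lipschitz. Hence $\varphi\le\psi$ on the grid. Rounding $t$ down to the grid gives $\varphi(t)\ge F(t)-\kappa B$. ∎

**Lemma 2.** *There is $\delta>0$, depending only on $F,\mu,B,\varepsilon$, with the following property. Let $T,L,H\in[0,B]$, $q\in\Delta_m$ and $P\in[0,1]^m$ be random, with the law of $(T,q)$ within distance $\delta$ of $\mu$. If*

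$$H\le T,\qquad \mathbb E[H\mid L,P]\ge L,\qquad \mathbb E\big|\mathbb E[q\mid L,P,H]-P\big|_1\le\delta,$$

*then $\mathbb EF(L)\le V_F(\mu)+\varepsilon/2$.*

*Proof.* Otherwise there are counterexamples with $\delta\to0$. They live on one compact space, so a subsequence converges in law. In the limit, $(T,q)\sim\mu$, $H\le T$ and $\mathbb EF(L)\ge V_F(\mu)+\varepsilon/2$. For all continuous $f\ge0$ and all continuous $g$, the limit also satisfies

$$\mathbb E[(H-L)f(L,P)]\ge0,\qquad \mathbb E[(q-P)g(L,P,H)]=0.$$

So $S=(L,P)$ gives a disguise with $\mathbb E[H\mid S]\ge L$. Hence $\mathbb EF(L)\le V_F(\mu)$, a contradiction. ∎

### A.2 Proof of part (i)

Take $\delta$ from Lemma 2. Choose an integer $K\ge\max(2,14B/\varepsilon,2m/\delta)$, and put $\eta=\delta/(6mK^m(K+1))$.

**1. The tangent planes are bounded.** If $w\in(1-\kappa)W$ and $y\in W$, then $w\pm\kappa y\in W$. So each subgradient $g$ of $\ell_i$ at $w$ satisfies $|g\cdot y|\le B/\kappa=\Gamma$, and in particular $|g|\le\Gamma$. Each $h_{is}$ therefore satisfies

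$$-2\Gamma\le h_{is}\le\ell_i\le B\ \text{ on }W,\qquad |h_{is}(0)|\le\Gamma.$$

The averages $h_{\pi,i}$ inherit these bounds. Hence the entries of $x_i$ lie in $[-1,1]$. For the analysis only, define

$$H_i=\max\big(0,\ \max_\pi h_{\pi,i}(w^*)\big)\in[0,T_i].$$

**2. Each curriculum competes with $H$.** Fix $\pi$, and put $t_{is}=\ell_i(w_s)$ and $y=(1-\kappa)w^*$. The subgradients $\operatorname{avg}_i v_{is}g_{is}$ have norm at most $\Gamma$, and $|y-w_1|\le R$. The regret bound for projected subgradient descent [24] gives

$$\operatorname{avg}_{i,s}v_{is}\big(t_{is}-h_{is}(y)\big)=\operatorname{avg}_{i,s}v_{is}\,g_{is}\cdot(w_s-y)\le\frac{R\Gamma}{\sqrt N}\le\kappa B.$$

By the definition of $h_{\pi,i}$, we may replace $h_{is}(y)$ on the left by

$$h_{\pi,i}(y)=(1-\kappa)h_{\pi,i}(w^*)+\kappa h_{\pi,i}(0)\le H_i+\kappa B.$$

Thus $\operatorname{avg}_{i,s}v_{is}(t_{is}-H_i)\le2\kappa B$. Convexity of $\varphi_i$ gives $\varphi_i(t_{is})-\varphi_i(H_i)\le v_{is}(t_{is}-H_i)$. Since $\varphi_i\circ\ell_i$ is convex, we obtain

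$$
\operatorname{avg}_i\varphi_i(\ell_i(w_\pi))\le\operatorname{avg}_i\varphi_i(H_i)+2\kappa B. \tag{8}
$$

**3. Choice of $k$ and $\tau$.** The functions $\theta_j(t)=(1-|t/(\kappa B)-j|)_+$, for $0\le j\le K$, sum to 1 on $[0,B]$. Introduce one variable $y_\pi\in[-2\Gamma,B]$ for each curriculum. By the Weierstrass theorem, each function $\theta_j(\max(0,\max_\pi y_\pi))$ is uniformly within $\eta$ of a polynomial $\Pi_j$. Let $k$ bound the degrees of these polynomials, and let $c_0\ge1$ bound their sums of absolute coefficients. Neither depends on $n$, $d$ or $R$. Set

$$\tau=\frac{\eta}{c_0\,\big(\Gamma(1+\sqrt d\,R)\big)^k}.$$

**4. The algorithm stops.** The potential $\operatorname{avg}_i|z_i-P_i|^2$ starts at 1. Since $|e_i|\le1$, an update lowers it by at least $2\tau^2-\tau^2=\tau^2$, and clipping cannot raise it. So there are at most $\tau^{-2}$ updates. Each round has $(dR)^{O(1)}$ tests and descent steps, which gives the operation count.

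**5. The final predictions are calibrated.** Each $h_{\pi,i}(w^*)$ is a linear form in $x_i$. Its coefficients do not depend on $i$ and have $\ell_1$ norm at most $\Gamma(1+\sqrt dR)$. Substituting these forms into $\Pi_j$ gives a polynomial in $x_i$ of degree at most $k$, whose absolute coefficients sum to at most $\eta/\tau$. At termination (4) fails for every test. Hence, for all $Q,j,a$,

$$\big|\operatorname{avg}_i\mathbf 1[P_i\in Q]\,\theta_j(H_i)(z_{ia}-P_{ia})\big|\le2\eta.$$

We now replace $z$ by $q$. For a fixed instance, the final $P_i$ and $H_i$ are determined by the sequence of choices $(Q,\chi,a,\pm)$. There are at most $\exp((dR)^{O(1)})$ such sequences of length at most $\tau^{-2}$. For each fixed sequence and each $Q,j,a$, Hoeffding's inequality gives

$$\Pr\Big(\big|\operatorname{avg}_i\mathbf 1[P_i\in Q]\,\theta_j(H_i)(z_{ia}-q_{ia})\big|>\eta\Big)\le2e^{-2n\eta^2}.$$

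If $C$ is large enough, a union bound shows that with probability at least $0.99$,

$$
\big|\operatorname{avg}_i\mathbf 1[P_i\in Q]\,\theta_j(H_i)(q_{ia}-P_{ia})\big|\le3\eta\quad\text{for all }Q,j,a. \tag{9}
$$

Fix labels for which (9) holds.

**6. The final state is nearly a disguise.** Draw an index $I$ uniformly, and put $(T,q)=(T_I,q_I)$. Let $P$ be the center of the cell of $P_I$. Draw $\xi=j$ with probability $\theta_j(H_I)$, and put $H=\kappa B(\xi-1)_+$. Then

$$H_I-2\kappa B\le H\le H_I\le T.$$

Summing (9) over $Q,j,a$ gives

$$\mathbb E\big|\mathbb E[q\mid P,\xi]-P\big|_1\le3\eta mK^m(K+1)+m\kappa\le\delta.$$

By Jensen's inequality, the same bound holds with $H$ in place of $\xi$.

For each value of $P$, apply Lemma 1 to the conditional law of $H$. This gives a surrogate $\varphi_P$ and a conditional law of $L$ given $(P,H)$. Draw $L$ from that law with fresh randomness. Then $\mathbb E[H\mid L,P]\ge L$ and $\mathbb E[q\mid L,P,H]=\mathbb E[q\mid P,H]$. Lemma 2 now gives

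$$\mathbb E\varphi_P(H)\le\mathbb EF(L)\le V_F(\mu)+\varepsilon/2.$$

Choose a curriculum $\pi$ that approximates each $\varphi_P$ within $\kappa B$, up to an additive constant. The constants cancel in (8), so

$$
\begin{aligned}
J(w_\pi)&\le\mathbb E\varphi_P(\ell_I(w_\pi))+\kappa B\\
&\le\mathbb E\varphi_P(H_I)+5\kappa B\\
&\le\mathbb E\varphi_P(H)+7\kappa B\ \le\ V_F(\mu)+\varepsilon .
\end{aligned}
$$

The output is at least as good as $w_\pi$. ∎

### A.3 Proof of part (ii)

Dividing the losses and $\varepsilon$ by a constant $b$, and replacing $F(t)$ by $F(bt)/b$, we may assume $T\le1$. We may also assume $\varepsilon\le1$. Put $r=\varepsilon/8$, $p=d/2$ and $V=V_F(\mu)$. Fix a disguise for which $M=\mathbb E[H\mid S]$ satisfies $\mathbb EF(M)\ge V-r$.

**1. A random instance.** Draw independent copies $(S_j,H_j,M_j)$ of $(S,H,M)$ for $j\le p$, and an independent uniform $\sigma\in\{-1,1\}^p$. Split the samples into $p$ equal blocks. For each sample $i$ in block $j$, independently draw $(T_i,q_i)$ from the law of $(T,q)$ given $(S,H)=(S_j,H_j)$. Almost surely it lies in the support of $\mu$, and $0\le T_i-H_j\le1$.

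Use the normalized product $\langle x,y\rangle=x\cdot y/p$ and its norm $\|\cdot\|$. Put

$$w^*=(H_1,\dots,H_p,\sigma),\qquad w^0=(M_1,\dots,M_p,0),\qquad \zeta=w^*-w^0.$$

Let $D$ be the convex hull of $\zeta$ and the ball $\{\|x\|\le r\}$. Write $w=(w',w'')\in\mathbb R^p\times\mathbb R^p$ and $x=w-w^0$. For $i$ in block $j$, define

$$
\ell_i(w)=(w'_j)_++\max\Big\{\frac{\operatorname{dist}(x,D)}r,\ (T_i-H_j)\frac{\langle w'',\sigma\rangle-r}{1-r}\Big\}, \tag{10}
$$

with distance measured in $\|\cdot\|$. These losses are convex, nonnegative and $O(1/r)$-Lipschitz, and $\ell_i(w^*)=T_i$. On $[-1,1]^d$ they are at most $B=1+3/r$. The oracle returns the subgradient of least norm.

Call the instance *typical* if its profile is within $\delta$ of $\mu$ and

$$\operatorname{avg}_jF(M_j)\ge V-2r,\qquad J(w^*)\le V+r.$$

The blocks are independent and identically distributed, and $\mathbb EF(T)\le V$. By the law of large numbers, the instance is typical with probability tending to 1 as $d\to\infty$, uniformly in $n$.

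**2. The labels do not reveal $\zeta$.** Given all $(S_j,H_j)$ and $\sigma$, the labels are independent. By (2), a label in block $j$ has law $\mathbb E[q\mid S=S_j]$, which does not involve $H_j$. So, given all the $S_j$ and all the labels, the coordinates of $\zeta$ are independent and have mean zero. They lie in $[-1,1]$. For every fixed $x\ne0$, Hoeffding's inequality gives the conditional bound

$$
\Pr\big(\langle x,\zeta\rangle\ge r\|x\|\big)\le e^{-r^2p/2}. \tag{11}
$$

**3. The oracle does not reveal $\zeta$.** Consider the open set

$$U=\{x:\ \|x\|<r\ \text{ or }\ \langle x,\zeta\rangle<r\|x\|\}.$$

On $U$ we have $\operatorname{dist}(x,D)=(\|x\|-r)_+$. Indeed, $D$ contains the ball of radius $r$. If $\langle x,\zeta\rangle<r\|x\|$, then $D$ also lies in the halfspace $\{y:\langle x,y\rangle\le r\|x\|\}$.

Since $\langle w'',\sigma\rangle\le\|x\|$ and $r\le1/2$, the first entry of the maximum in (10) dominates on $U$. So for $x\in U$, the loss $\ell_i$ equals

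$$\ell_i^0(w)=(w'_j)_++(\|x\|-r)_+/r,$$

which is determined by the $S_j$.

Run the algorithm with the true labels and the losses $\ell_i^0$. Its queries and output depend only on the $S_j$, the labels and its own randomness. Take $c=r^2/8$. By (11), all these points have $x\in U$, except with probability at most $(e^{cd}+1)e^{-r^2d/4}$, which tends to 0. In that case the run on the true losses is identical, and $\ell_i(\hat w)=\ell_i^0(\hat w)$ for all $i$.

**4. The output is poor.** If $\|x\|\ge2r$, then $\ell_i^0(w)\ge1\ge M_j$. Otherwise $\ell_i^0(w)\ge M_j-|x_j|$, and $\operatorname{avg}_{j\le p}|x_j|\le2r$. In both cases, on a typical instance,

$$\operatorname{avg}_iF(\ell_i^0(w))\ge\operatorname{avg}_jF(M_j)-2r\ge V-\varepsilon .$$

For large $d$, with probability above $0.99$, the instance is typical and $J(\hat w)\ge V-\varepsilon$. Hence some fixed typical instance has this property with probability at least $0.99$ over the labels and the algorithm.

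**5. The reference is nearly optimal.** Let $F$ be concave, let the instance be typical, and take any $w\in\mathbb R^d$. If $\operatorname{dist}(x,D)\ge r$, then $\ell_i(w)\ge1\ge T_i$ for all $i$, so $J(w)\ge J(w^*)$.

Otherwise $x=s\zeta+e$ with $s\in[0,1]$ and $\|e\|\le2r$. Then $\langle w'',\sigma\rangle\ge s-2r$. The maximum in (10) is nonnegative, so it is at least $(T_i-H_j)(s-3r)$. Therefore

$$\ell_i(w)\ge(1-s)M_j+sT_i-|e_j|-3r.$$

Since $F$ is nondecreasing, 1-Lipschitz and concave,

$$J(w)\ge(1-s)\operatorname{avg}_jF(M_j)+sJ(w^*)-5r\ge J(w^*)-8r=J(w^*)-\varepsilon.\qquad∎$$

## Appendix B: Proof of Theorem 2

Rescale so that $\lambda=1$, and put $\eta=\gamma\varepsilon$. Let $u_i=u(T_i)\in[0,1]$ and $y_i=z_{i1}-\rho(1)$. The $y_i$ are observed and independent, and $\mathbb Ey_i=u_i$.

**1. A convex problem with hidden weights.** Define

$$\varphi(t)=\int_0^t\frac{v^*}{u}\big(\min(s,1-\varepsilon)\big)\,ds.$$

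This function is convex, nondecreasing and $1/\gamma$-Lipschitz. Its integrand $\varphi'$ satisfies $u\varphi'\le v^*$ everywhere, with equality on $[0,1-\varepsilon]$. We claim that for all $t,T\ge0$,

$$
F(t)-F(T)\le u(T)\big(\varphi(t)-\varphi(T)\big)+\varepsilon,\qquad F(t)-F(T)\le\frac{u(T)}\gamma+\varepsilon. \tag{12}
$$

If $t\le T$, the first inequality follows by integrating $u(T)\varphi'(s)\le u(s)\varphi'(s)\le v^*(s)$ over $[t,T]$. If $t>T$, use $u(T)\varphi'(s)\ge v^*(s)$ for $T\le s\le1-\varepsilon$, together with $\int_{1-\varepsilon}^\infty v^*\le\varepsilon$. For the second inequality, the left side is at most $\varepsilon$ when $T>1-\varepsilon$. Otherwise it is at most $1\le u(T)/\gamma$.

Put $c_i=\gamma\,\varphi\circ\ell_i$. These functions are convex, nonnegative and $G$-Lipschitz on the unit ball around $w^*$. By (7), $c_i(w^*)\le1$ whenever $u_i>0$. Call $w$ *good* if some set $E$ of samples satisfies

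$$
\operatorname{avg}_i\mathbf 1[i\in E]\,u_i\le\eta,\qquad \operatorname{avg}_i\mathbf 1[i\notin E]\,u_i\big(c_i(w)-c_i(w^*)\big)\le2\eta. \tag{13}
$$

Apply the first inequality of (12) outside $E$ and the second on $E$. A good point then has

$$J(w)-J(w^*)\le\varepsilon+3\eta/\gamma=4\varepsilon.$$

Since $J$ can be evaluated, it is enough to produce a short list that contains a good point.

**2. The algorithm.** We use the shallow-cut ellipsoid lemma [25, Section 3.3]. For $a\ne0$, the set $\{x:|x|\le1,\ a\cdot x\le|a|/(2d)\}$ lies in an explicitly computable ellipsoid whose volume is at most $e^{-c'/d}$ times that of the unit ball. Here $c'>0$ is an absolute constant.

Set $K=32d^2/\eta$ and $\tau=\eta^2/(64d^2)$. Start with the ball of radius $R+1$ around $0$. Given the current ellipsoid $\{w+Ax:|x|\le1\}$, add $w$ to the list. Let $g_i$ be $A^{\mathsf T}$ times a subgradient of $c_i$ at $w$, and put

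$$\bar g_i=g_i/\max(K,|g_i|_\infty).$$

Let $E_0=\{i:|g_i|_\infty\le K\}$. Split the other samples into classes $E_1,\dots,E_{2d}$ by the position and sign of the first coordinate of $g_i$ of largest absolute value. For $0\le j\le2d$, compute

$$a_j=\operatorname{avg}_i\mathbf 1[i\in E_j]\,y_i\,\bar g_i,$$

rounding each coordinate to the nearest multiple of $\tau/\sqrt d$.

If $|a_j|\ge\eta/(4d)$ for some $j\ge1$, make the shallow cut with the first such $a_j$. Otherwise cut with $a_0$, or stop if $a_0=0$. Run at most $N=O(d^2\Lambda)$ rounds, and return the listed point with the smallest $J$.

**3. The estimates are accurate.** Let $\bar a_j=\operatorname{avg}_i\mathbf 1[i\in E_j]\,u_i\,\bar g_i$. The current ellipsoid is determined by the earlier cut vectors. Because these are rounded, there are at most $\exp(O(Nd\Lambda))$ possible histories.

Fix a history. By Hoeffding's inequality, a given coordinate of the unrounded $a_j$ differs from that of $\bar a_j$ by more than $\tau/(2\sqrt d)$ with probability at most $2e^{-n\tau^2/(2d)}$. The assumption on $n$ allows a union bound over all histories, classes and coordinates. So with probability at least $0.99$, we have $|a_j-\bar a_j|\le\tau$ throughout the run. Assume this from now on.

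**4. Some listed point is good.** Let $\mathcal B$ be the ball of radius $\eta/G$ around $w^*$. It lies in the initial ellipsoid. Suppose that it lies in the current ellipsoid, and that the center $w$ is not good. For $w+Ax\in\mathcal B$, convexity gives

$$
g_i\cdot x\le c_i(w+Ax)-c_i(w)\le c_i(w^*)+\eta-c_i(w). \tag{14}
$$

In particular, $g_i\cdot x\le2$ whenever $u_i>0$. There are two cases.

If the cut uses $a_j$ with $j\ge1$, then

$$a_j\cdot x\le\frac2K+\tau\le\frac{\eta}{8d^2}\le\frac{|a_j|}{2d},$$

so the cut keeps $\mathcal B$.

Otherwise $|\bar a_j|\le\eta/(4d)+\tau\le\eta/(2d)$ for all $j\ge1$. The vectors $\bar g_i$ with $i\in E_j$ share one coordinate that is always $1$ or always $-1$. Hence $\operatorname{avg}_i\mathbf 1[i\in E_j]\,u_i\le|\bar a_j|$. So $E=E_1\cup\dots\cup E_{2d}$ satisfies the first condition of (13). Since $w$ is not good, the second condition fails. Averaging (14) over $E_0$ with weights $u_i$ gives

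$$\bar a_0\cdot x<\frac{\eta-2\eta}K=-2\tau.$$

Thus $a_0\cdot x<0$. So $a_0\ne0$, and this cut also keeps $\mathcal B$.

If no listed point were good, all $N$ rounds would be completed and the last ellipsoid would contain $\mathcal B$. Comparing volumes would give $e^{-c'N/d}(R+1)^d\ge(\eta/G)^d$, which is false for a suitable $N=O(d^2\Lambda)$. ∎
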